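# How Many Boxes Does the Expected Hypervolume Improvement Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective Bayesian optimization, the Expected Hypervolume Improvement (EHVI) is usually evaluated by partitioning the non-dominated space into boxes. Yang, Emmerich, Deutz and Bäck left open how many boxes are needed for $d\ge4$ objectives, and hypothesized that the answer is the number $m$ of local lower bounds. This is correct when no two of the $n$ points of the front share an objective value, but it fails for general fronts. This paper determines the general law. For every fixed $d$,
$$\exp\Big(\sqrt{\tfrac d2\,\ln n\,\ln m}\Big)\cdot(n+m)^{o(1)}$$
boxes suffice, and they can be constructed with quadratic overhead. The bound is attained, including the constant $d/2$, whenever $d=2ab$ for integers $a,b$ and $\ln m/\ln n\to b/a$. This remains true if boxes may overlap and be subtracted. Under the Exponential Time Hypothesis, every algorithm needs time $(n+m)^{\Omega(\sqrt d)}$. The output-sensitive complexity of the EHVI and of the hypervolume indicator is therefore $(n+m)^{\Theta(\sqrt d)}$. Finally, for four objectives, the optimal number of boxes is $n+m$ up to a logarithmic factor on every front.

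## 1 Introduction

When objective functions are expensive, multi-objective Bayesian global optimization (MOBGO) replaces them by Gaussian process models and chooses the next design by maximizing an infill criterion. A standard criterion is the Expected Hypervolume Improvement [10]. It is evaluated many times for the same Pareto-front approximation. It therefore pays to partition the non-dominated space into boxes once, and then to sum one closed-form term per box.

Yang et al. [21] describe such partitions with $n+1$ boxes for $d=2$ objectives and at most $2n+1$ boxes for $d=3$, where $n$ is the size of the front. For $d\ge4$ they combine the algorithms of Dächert et al. [7] and Lacour et al. [17]. The worst-case number of boxes is $\Theta(n^{\lfloor d/2\rfloor})$. The EHVI also reduces to a hypervolume computation [8], so Chan's algorithm [5] evaluates it in time $O(n^{d/3}\operatorname{polylog}n)$; see [11] for a recent review. These bounds do not distinguish simple fronts from complicated ones.

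The natural measure of simplicity is the number $m$ of *local lower bounds*, the minimal points of the non-dominated space. Yang et al. [21, Sect. 4.2.3] state that the number of boxes for $d\ge4$ is unknown and hypothesize that it equals $m$. For fronts in general position, the method of Kaplan et al. [15] confirms this and computes the hypervolume in time nearly linear in $n+m$.

However, ties arise whenever objectives are counts, are rounded, or saturate. They are usually removed by perturbation [15, 17], which can raise the number of local lower bounds from $O(n)$ to $\Omega(n^{d/3})$ (Example 1). To our knowledge, all previous bounds for general fronts have an exponent linear in $d$, even when they are expressed in $n+m$.

This paper treats arbitrary fronts. Let $N(\mathcal P)$ be the least number of boxes that partition the non-dominated space of a front $\mathcal P$. Put
$$B(n,m)=\exp\Big(\sqrt{\tfrac d2\ln n\ln m}+c_d\sqrt{\ln(n+m)}\Big),\tag{1}$$
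where $c_d$ is a sufficiently large constant depending only on $d$. The results are as follows.

1. For $d=4$, every front satisfies $\Omega(n+m)\le N(\mathcal P)\le O((n+m)\log(n+m))$ (Theorem 1).
2. In every dimension, $N(\mathcal P)\le B(n,m)\le(n+m)^{\sqrt{d/2}+o(1)}$. Such a partition can be found from $\mathcal P$ alone in time $O((n+m)^2B(n,m))$ (Theorems 2 and 3).
3. The main term of (1) is sharp, and the lower bound applies to every sum-of-products formula for the EHVI (Theorem 4).
4. Under the Exponential Time Hypothesis (ETH), no algorithm has an exponent $o(\sqrt d)$, even if the local lower bounds are supplied (Theorem 5).

In particular, under ETH, general position cannot be assumed without loss in output-sensitive hypervolume computation.

Several ingredients have precedents. Quantile cuts and weights that depend on codimension come from [19, 20, 5]. The fact that certificates for opposite answers intersect underlies the quasi-polynomial bounds for Boolean functions in [9, 12]. Those bounds give no polynomial estimate for fixed $d$ and growing coordinate ranges. Our extremal fronts are analogous to the sums and products of polygons in [2] and the AND–OR functions in [14]. The hardness proof uses coordinate doubling as in [4] and a routing step in the spirit of [18]. An ETH lower bound for a different problem, Boolean dualization in growing dimension, appears in [16].

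Section 2 recalls the setting and the notation, and Section 3 gives the definitions. Section 4 constructs the partitions and applies them to the EHVI. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Multi-objective Bayesian Global Optimization

All $d\ge2$ objectives are maximized. At a candidate design, the models predict a vector $\mathbf Y$ with independent coordinates $Y_i\sim\mathcal N(\mu_i,\sigma_i^2)$. During one iteration of MOBGO the front is fixed, while $\boldsymbol\mu$ and $\boldsymbol\sigma$ vary.

| Symbol | Description |
|---|---|
| $\mathbf r$ | Reference point |
| $\mathcal P$, $n$ | Front and its size |
| $\mathcal L$, $m$ | Set of local lower bounds and its size |
| $N(\mathcal P)$ | Least size of a box partition of the non-dominated space |
| $\mathbf y\le\mathbf z$, $\mathbf y<\mathbf z$ | The inequality holds in every coordinate |
| $[\mathbf u,\mathbf v)$ | The box $\prod_i[u_i,v_i)$, where $v_i=\infty$ is allowed |

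The dimension is fixed, and implicit constants may depend on it. The algorithms use unit-cost real arithmetic and standard special functions.

## 3 Definitions

**Definition 1 (Dominated and non-dominated space).** A *front* is a finite nonempty set $\mathcal P$ of points $\mathbf p>\mathbf r$, no two of which are comparable under $\le$. Put
$$\operatorname{dom}(\mathcal P)=\bigcup_{\mathbf p\in\mathcal P}[\mathbf r,\mathbf p),\qquad \operatorname{ndom}(\mathcal P)=[\mathbf r,\infty)\setminus\operatorname{dom}(\mathcal P).$$
The front is in *general position* if no two of its points agree in any coordinate.

**Definition 2 (Local lower bounds).** The set $\mathcal L$ consists of the minimal points of $\operatorname{ndom}(\mathcal P)$.

Each coordinate of a local lower bound is the corresponding coordinate of $\mathbf r$ or of a point of $\mathcal P$. Moreover, $\operatorname{ndom}(\mathcal P)=\bigcup_{\mathbf l\in\mathcal L}[\mathbf l,\infty)$, and
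$$\text{for all }\mathbf p\in\mathcal P\text{ and }\mathbf l\in\mathcal L\text{ there is an }i\text{ with }p_i\le l_i.\tag{2}$$

**Definition 3 (Hypervolume and its improvement).** Put
$$\mathrm{HV}(\mathcal P)=\operatorname{vol}(\operatorname{dom}(\mathcal P)),\qquad \mathrm{HVI}(\mathbf y)=\operatorname{vol}\{\mathbf z\in\operatorname{ndom}(\mathcal P):\mathbf z\le\mathbf y\},$$
and $\mathrm{EHVI}(\boldsymbol\mu,\boldsymbol\sigma)=\mathbb E\,\mathrm{HVI}(\mathbf Y)$.

**Example 1 (The cost of breaking ties).** Let $d=3k$ and $\mathbf r=\mathbf 0$, and name the coordinates $x_j,y_j,z_j$ for $1\le j\le k$. Take the following points, with all unspecified coordinates equal to $t+1$:

- for each $j$ and each $1\le i\le t$, the point with $(x_j,y_j,z_j)=(i,t+1-i,1)$;
- for each $j<j'$, the point with $z_j=z_{j'}=1$.

A point of $\{0,\dots,t\}^d$ is non-dominated exactly when at most one $z_j$ is zero, and $x_j+y_j\ge t$ for that $j$. Hence $n,m=O(t)$.

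Now replace $1$ by $1-\varepsilon$ in the points of the second kind. In the cross-section where all $z_j=1-\varepsilon$, a non-dominated integer point of this range needs $x_j+y_j\ge t$ for every $j$. The cross-section thus has at least $(t+1)^k$ minimal points, each the projection of a different local lower bound.

## 4 Output-Sensitive EHVI Calculation

### 4.1 Partitioning a non-dominated space

#### 4.1.1 General position

For $\mathbf y\in\operatorname{ndom}(\mathcal P)$, lower the coordinates $1,\dots,d$ in turn, each as far as possible within $\operatorname{ndom}(\mathcal P)$. A blocked coordinate stays blocked when others decrease, so the result $\pi(\mathbf y)$ is a local lower bound. It can be computed in time $O(n)$.

The second part of the next proposition adapts the decomposition of [15, 17] and is included for comparison.

**Proposition 1.** *Every front satisfies $N(\mathcal P)\ge\max\{m,n/2^d\}$. In general position, $N(\mathcal P)=m$.*

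*Proof.* Fix a partition. Each $\mathbf l\in\mathcal L$ is the lower corner of the box containing it, so there are at least $m$ boxes.

Let $\mathbf p\in\mathcal P$ and let $\varepsilon>0$ be small. Among the points $\mathbf p-\varepsilon\mathbf s$ with $\mathbf s\in\{0,1\}^d$, only $\mathbf p-\varepsilon\mathbf 1$ is dominated. Thus the alternating sum of the indicator of $\operatorname{ndom}(\mathcal P)$ over these points is nonzero. For a single box, this sum vanishes unless $\mathbf p$ is a corner. Hence every $\mathbf p$ is a corner of some box.

Now assume general position and fix $\mathbf l\in\mathcal L$. For each $j$ with $l_j>r_j$ there is a unique $\mathbf p^j\in\mathcal P$ with $p^j_j=l_j$. By minimality of $\mathbf l$, it satisfies $p^j_i>l_i$ for $i\ne j$. Then $\pi(\mathbf y)=\mathbf l$ holds exactly when $\mathbf y\ge\mathbf l$ and $y_i<p^j_i$ for all such $j$ and all $i>j$. So the $m$ fibers of $\pi$ are boxes. ∎

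#### 4.1.2 The 4-D case

Two known facts are needed.

- A front of $k$ points in three dimensions has at most $2k+1$ local lower bounds [6].
- The closure of the complement of a union of $k\ge2$ congruent axis-parallel cubes in general position in $\mathbb R^3$ can be decomposed into $O(k\log k)$ boxes with disjoint interiors [1].

**Theorem 1.** *For $d=4$, every front satisfies*
$$\max\{m,n/16\}\le N(\mathcal P)=O((n+m)\log(n+m)).$$

*Proof.* The lower bound is Proposition 1. For the upper bound, replace coordinates by ranks, so that $\mathbf r=\mathbf 0$ and $\mathcal P\subseteq\{1,\dots,n\}^4$. Put $M=n+1$, and let a bar denote projection to the first three coordinates. For $\mathbf y\in[0,M)^3$, the least $x$ with $(\mathbf y,x)\in\operatorname{ndom}(\mathcal P)$ is
$$F(\mathbf y)=\max\big(\{0\}\cup\{p_4:\mathbf y<\bar{\mathbf p}\}\big)=\min\{l_4:\bar{\mathbf l}\le\mathbf y\}.$$

For $0\le c\le n$, let $\mathcal L_c=\{\bar{\mathbf l}:l_4=c\}$ and $\mathcal P_c=\{\bar{\mathbf p}:p_4=c\}$, except that $\mathcal P_0=\{(M,M,M)\}$. The two expressions for $F$ give
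$$F^{-1}(c)=\bigcup_{\mathbf z\in\mathcal P_c}[\mathbf 0,\mathbf z)\ \cap\ \bigcup_{\mathbf z\in\mathcal L_c}[\mathbf z,\infty).$$
Apply the first fact to $\mathcal P_c$ and to the reflection of $\mathcal L_c$. It shows that $F^{-1}(c)$ is the complement, in $[0,M)^3$, of at most $k_c=2|\mathcal P_c|+2|\mathcal L_c|+2$ orthants with integer apexes in $[0,M]^3$.

Replace each orthant by the cube of side $M+1$ that has the same apex and orientation. Shift the cubes into general position by less than $1/4$ in each coordinate, and apply the second fact. Choose $\boldsymbol\xi\in(1/4,3/4)^3$ such that $\mathbb Z^3+\boldsymbol\xi$ avoids all box boundaries. Replace each box by the union of the unit cells of $[0,M)^3$ whose point of $\mathbb Z^3+\boldsymbol\xi$ it contains. This partitions $F^{-1}(c)$ into $O(k_c\log k_c)$ integer boxes.

Multiply these boxes by $[c,\infty)$, and replace each upper endpoint $M$ by $\infty$. Over all $c$, the resulting boxes partition $\operatorname{ndom}(\mathcal P)$. Since $\sum_ck_c=O(n+m)$, the bound follows. ∎

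#### 4.1.3 Higher dimensional cases

The construction cuts $[\mathbf r,\infty)$ recursively by axis-parallel hyperplanes. The pieces are called *cells*. It uses only property (2), so we describe it for an arbitrary nonempty subset $\mathcal L'\subseteq\mathcal L$.

The *orthant* of $\mathbf p\in\mathcal P$ is $[\mathbf r,\mathbf p)$, and the orthant of $\mathbf l\in\mathcal L'$ is $[\mathbf l,\infty)$. A point is *present* in a cell $C=[\mathbf u,\mathbf v)$ if its orthant meets $C$. This means $\mathbf p>\mathbf u$ or $\mathbf l<\mathbf v$, respectively. The cell is *mixed* if points of both $\mathcal P$ and $\mathcal L'$ are present. The *type* of a present point $\mathbf z$ is
$$A_C(\mathbf z)=\{i:u_i<z_i<v_i\}.$$
Passing to a subcell can only remove present points and shrink their types.

The first lemma says that, after a constant number of cuts, points of opposite kinds share *two* coordinates. This is the source of the constant $d/2$ in (1).

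**Lemma 1.** *A cell $C$ can be cut into at most $(4^d+1)^d$ subcells such that*
$$|A_C(\mathbf p)\cap A_C(\mathbf l)|\ge2$$
*whenever $\mathbf p\in\mathcal P$ and $\mathbf l\in\mathcal L'$ are present in the same subcell. The types are those in $C$.*

*Proof.* Let $\mathbf p$ and $\mathbf l$ be present in $C$. For a coordinate $i$ given by (2),
$$u_i<p_i\le l_i<v_i.$$
So $i$ belongs to both types, and the types intersect.

Suppose that a type $S$ occurring in $\mathcal P$ and a type $T$ occurring in $\mathcal L'$ satisfy $S\cap T=\{i\}$. Then $p_i\le l_i$ for *every* $\mathbf p$ of type $S$ and *every* $\mathbf l$ of type $T$. Cut $C$ in coordinate $i$ at the largest of these values $p_i$. No such $\mathbf p$ is present above the cut, and no such $\mathbf l$ is present below it. Make this cut for each of the at most $4^d$ pairs $(S,T)$. ∎

The second lemma decides how finely each coordinate is cut. For $w\in\mathbb R^d$, write $w(S)=\sum_{i\in S}w_i$.

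**Lemma 2.** *Let $\mathcal S$ and $\mathcal T$ be nonempty families of subsets of $\{1,\dots,d\}$ with $|S\cap T|\ge2$ for all $S\in\mathcal S$ and $T\in\mathcal T$. Let $\alpha,\beta>0$ satisfy $\alpha\beta=d/8$. Then there is a probability vector $w$ with*
$$\alpha\min_{S\in\mathcal S}w(S)+\beta\min_{T\in\mathcal T}w(T)\ge1.$$

*Proof.* Consider the zero-sum game in which one player chooses $i$, the other chooses $(S,T)$, and the first receives $\alpha\mathbf 1_{i\in S}+\beta\mathbf 1_{i\in T}$. By the minimax theorem, it suffices to answer every distribution of $(S,T)$ by a coordinate with expected payoff at least $1$.

Let $x_i=\Pr(i\in S)$ and $y_i=\Pr(i\in T)$. Drawing $S$ and $T$ independently from their marginals gives $\sum_ix_iy_i=\mathbb E|S\cap T|\ge2$. So $x_iy_i\ge2/d$ for some $i$. For this coordinate,
$$\alpha x_i+\beta y_i\ge2\sqrt{\alpha\beta x_iy_i}\ge1.\qquad∎$$

Fix $\alpha,\beta$ as in Lemma 2 and a number $R\ge1$. Give each point present in $C$ the weight $R^{|A_C(\mathbf z)|}$. Let $W_{\mathcal P}(C)$ and $W_{\mathcal L'}(C)$ be the total weights of the two kinds of points, and define the potential
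$$V(C)=W_{\mathcal P}(C)^\alpha\,W_{\mathcal L'}(C)^\beta.$$
Every mixed cell has $V(C)\ge1$.

**Algorithm 1: One round of partitioning a mixed cell $C$**

1. Cut $C$ as in Lemma 1. Apply Steps 2–4 to each mixed subcell $C'$.
2. Group the points present in $C'$ into *classes*, according to their kind ($\mathcal P$ or $\mathcal L'$) and their type in $C$. Call a point *intact* in a cell $E\subseteq C'$ if it is present in $E$ and has the same type in $E$ as in $C$.
3. Let $\mathcal S$ and $\mathcal T$ be the families of types of the classes from $\mathcal P$ and $\mathcal L'$, respectively. Choose $w$ by Lemma 2, and put $q_i=\lceil R^{w_i}\rceil$.
4. For $i=1,\dots,d$, cut every current subcell $E$ of $C'$ into slabs in coordinate $i$, as follows. For each class whose type contains $i$ and which has $k\ge1$ intact points in $E$, sort their $i$-th coordinates, with repetitions. Cut at the values of rank $\lceil jk/q_i\rceil$ for $j=1,\dots,q_i$.

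**Lemma 3.** *Algorithm 1 produces at most $KR$ cells, where $K$ depends only on $d$. Each mixed cell $E$ among them satisfies $V(E)\le2^{\alpha+\beta}V(C)/R$.*

*Proof.* At most $2^d$ classes have a type containing $i$. Pass $i$ of Step 4 therefore splits a cell into at most $2^dq_i+1\le2^{d+2}R^{w_i}$ slabs. Since $\sum_iw_i=1$, we may take $K=(4^d+1)^d2^{d(d+2)}$.

Consider a class whose type $S$ contains $i$. A point that is intact in a new slab was intact before the pass, and its $i$-th coordinate lies strictly inside the slab. At most $k/q_i$ of the $k$ sorted values have this property, whether or not there are ties. Passes with $i\notin S$ create no intact points. So in a final cell $E$, at most a fraction $R^{-w(S)}$ of the class is intact.

Put $\xi=\min_{S\in\mathcal S}w(S)\le1$ and $\eta=\min_{T\in\mathcal T}w(T)\le1$. All members of a class have the same weight in $C$. Hence the intact points of $\mathcal P$ contribute at most $R^{-\xi}W_{\mathcal P}(C)$ to $W_{\mathcal P}(E)$. Every other present point has lost an element of its type, so these points together contribute at most $W_{\mathcal P}(C)/R$. The same reasoning applies to $\mathcal L'$, and thus
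$$W_{\mathcal P}(E)\le2R^{-\xi}W_{\mathcal P}(C),\qquad W_{\mathcal L'}(E)\le2R^{-\eta}W_{\mathcal L'}(C).$$
The claim follows from $\alpha\xi+\beta\eta\ge1$. ∎

**Theorem 2.** *Let $\mathcal L'\subseteq\mathcal L$ have $m'\ge1$ elements. In time $O((n+m')B(n,m'))$, the set $[\mathbf r,\infty)$ can be cut recursively into at most $B(n,m')$ cells, none of which is mixed. In particular,*
$$N(\mathcal P)\le B(n,m),$$
*and $\operatorname{dom}(\mathcal P)$ has a partition satisfying the same bound.*

*Proof.* Put $s=n+m'$ and $H=\sqrt{(d/2)\ln n\ln m'}$.

Suppose first that $\ln n\ge2d\ln m'$. Cut at all coordinates of all points of $\mathcal L'$. Each cell either lies in an orthant of $\mathcal L'$ or meets none, so it is not mixed. There are at most $(m'+1)^d\le2^de^H$ cells. The case $\ln m'\ge2d\ln n$ is symmetric.

In the remaining case $n,m'\ge2$. Choose
$$\alpha=\sqrt{\frac{d\ln m'}{8\ln n}},\qquad \beta=\sqrt{\frac{d\ln n}{8\ln m'}},\qquad R=2^de^{\sqrt{\ln s}}.$$
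Then $\alpha\beta=d/8$, $\alpha+\beta\le d$ and $\alpha\ln n+\beta\ln m'=H$. The initial potential $V_0$ satisfies
$$\ln V_0\le H+d^2\ln R=H+O(\sqrt{\ln s}).$$

Apply Algorithm 1 recursively to every mixed cell. By Lemma 3, each round divides the potential by at least $e^{\sqrt{\ln s}}$. Mixed cells have potential at least $1$, so the recursion has at most $1+\ln V_0/\sqrt{\ln s}$ rounds. The logarithm of the number of final cells is therefore at most
$$\Big(1+\frac{\ln V_0}{\sqrt{\ln s}}\Big)\Big(\sqrt{\ln s}+\ln(2^dK)\Big)\le H+O(\sqrt{\ln s}),$$
where we used $H=O(\ln s)$.

Each cell created requires $O(s\log s)$ time and at most one linear program of constant size. Logarithmic factors are absorbed by enlarging $c_d$.

If $\mathcal L'=\mathcal L$, a cell that is not mixed lies entirely in $\operatorname{dom}(\mathcal P)$ or entirely in $\operatorname{ndom}(\mathcal P)$. This proves the last assertion. ∎

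### 4.2 EHVI calculation

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Put $\psi_i(\infty)=0$ and
$$\psi_i(x)=\int_x^\infty\Pr(Y_i\ge z)\,dz=\sigma_i\,\phi\Big(\frac{\mu_i-x}{\sigma_i}\Big)+(\mu_i-x)\,\Phi\Big(\frac{\mu_i-x}{\sigma_i}\Big).$$
For any box partition of $\operatorname{ndom}(\mathcal P)$, Fubini's theorem gives
$$\mathrm{EHVI}(\boldsymbol\mu,\boldsymbol\sigma)=\int_{\operatorname{ndom}(\mathcal P)}\prod_{i=1}^d\Pr(Y_i\ge z_i)\,d\mathbf z=\sum_{[\mathbf u,\mathbf v)}\ \prod_{i=1}^d\big(\psi_i(u_i)-\psi_i(v_i)\big).\tag{3}$$
This is the formula of [21] in factored form.

**Theorem 3.** *Given only $\mathcal P$ and $\mathbf r$, the partitions of Theorem 2 can be computed in time $O((n+m)^2B(n,m))$. Afterwards, the hypervolume and each EHVI value can be computed in time $O(B(n,m))$.*

*Proof.* Start with $\mathcal L'=\{\pi(\mathbf y)\}$, where $\mathbf y$ is the coordinatewise maximum of $\mathcal P$. Apply Theorem 2 to $\mathcal L'$. For each cell $[\mathbf u,\mathbf v)$ in which a point of $\mathcal P$ is present, test whether $\mathbf v\le\mathbf p$ for some $\mathbf p\in\mathcal P$.

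If all tests succeed, the tested cells lie in $\operatorname{dom}(\mathcal P)$ and all other cells lie in $\operatorname{ndom}(\mathcal P)$. We then have the required partitions.

Otherwise take a cell whose test fails. Let $y_i$ be the largest among $u_i$ and the values $p_i<v_i$ with $\mathbf p\in\mathcal P$. Then $\mathbf y$ lies in the cell. Every $\mathbf p$ has a coordinate with $p_i<v_i$, and hence with $p_i\le y_i$. So $\mathbf y\in\operatorname{ndom}(\mathcal P)$. As the cell is not mixed, no $\mathbf l\in\mathcal L'$ satisfies $\mathbf l\le\mathbf y$. Thus $\pi(\mathbf y)\in\mathcal L\setminus\mathcal L'$. Add this point to $\mathcal L'$ and repeat.

There are at most $m$ iterations, each taking time $O((n+m)B(n,m))$. The EHVI is then given by (3), and the hypervolume is the total volume of the dominated cells. ∎

### 4.3 Probability of Improvement and other consequences

The Probability of Improvement is obtained within the same bounds. Replace every endpoint $r_i$ by $-\infty$, and sum $\prod_i\Pr(u_i\le Y_i<v_i)$ over the non-dominated cells.

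Theorem 2 also gives a two-parameter form of the upper bound theorem for monomial ideals [3].

**Corollary 1.** *A proper artinian monomial ideal in $d$ variables, with $m$ minimal generators and $n$ irreducible components, has total Betti number at most $2^dB(n,m)$.*

*Proof.* Take $\mathbf r=\mathbf 0$, and one point $\mathbf p$ for each component $(x_1^{p_1},\dots,x_d^{p_d})$. The exponents of the ideal are the integer points of $\operatorname{ndom}(\mathcal P)$, and its minimal generators correspond to $\mathcal L$.

Order the cells of Theorem 2 so that the upper side of each cut comes first. By induction on the cuts, every initial segment has an upward closed union. The non-dominated cells therefore give a filtration of the ideal. The quotient belonging to $[\mathbf u,\mathbf v)$ is a shift of the polynomial ring modulo $(x_i^{v_i-u_i}:v_i<\infty)$. Its Koszul resolution has total rank at most $2^d$, and total Betti numbers are subadditive in filtrations. ∎

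## 5 Lower Bounds

### 5.1 The number of boxes

Call an identity
$$\mathrm{EHVI}(\boldsymbol\mu,\boldsymbol\sigma)=\sum_{j=1}^M\prod_{i=1}^df_{ji}(\mu_i,\sigma_i)\qquad(\boldsymbol\mu\in\mathbb R^d,\ \boldsymbol\sigma>\mathbf 0)$$
a *product formula of length $M$*. The real functions $f_{ji}$ are arbitrary and may depend on the front. By (3), every box partition gives a product formula. So does every inclusion–exclusion formula over boxes.

**Theorem 4.** *Let $k=\lfloor d/2\rfloor$, and let $a,b$ be positive integers with $ab\ge k$. For every integer $t\ge1$ there is a front with*
$$n\le bt^a,\qquad m\le(a(t+1))^b+d,$$
*for which every product formula has length at least $t^k$. In particular, if $d=2ab$, then*
$$N(\mathcal P)\ge t^{ab}=\Omega\Big(\exp\sqrt{\tfrac d2\ln n\ln m}\Big).$$

*Proof.* Let $\mathbf r=\mathbf 0$. Arrange $2k$ of the coordinates in pairs $(x_e,y_e)$, and group the pairs into at most $b$ nonempty blocks of at most $a$ pairs. For each block, and each choice of $\kappa_e\in\{1,\dots,t\}$ for its pairs, take the point with
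$$(x_e,y_e)=(\kappa_e,\ t+1-\kappa_e)$$
in that block and $t+1$ in all other coordinates. These points are pairwise incomparable, and there are at most $bt^a$ of them.

Let $g(x,y)=1$ if $x+y<t$, and $g(x,y)=0$ otherwise. On $\{0,\dots,t\}^d$, the indicator of $\operatorname{ndom}(\mathcal P)$ is
$$\chi=\prod_{\text{blocks }J}\Big(1-\prod_{e\in J}g(x_e,y_e)\Big).\tag{4}$$
A local lower bound outside this grid is $t+1$ times a unit vector. One inside the grid has, in each block, a single pair with $x_e+y_e=t$, and is zero elsewhere. This gives the bound on $m$.

Regard $\chi$ as a matrix with rows indexed by $(x_e)_e$ and columns indexed by $(y_e)_e$. If $d$ is odd, fix the spare coordinate at $0$. Take forward differences in all $2k$ variables. These are row and column operations, so they do not increase the rank. They annihilate every term in the expansion of (4) that omits a block.

Up to sign, what remains is the $k$-th Kronecker power of the $t\times t$ matrix
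$$g(x,y)-g(x+1,y)-g(x,y+1)+g(x+1,y+1)\qquad(0\le x,y<t).$$
Its entries are $0$ for $x+y\ge t$ and $1$ for $x+y=t-1$, so it is nonsingular. Hence $\operatorname{rank}\chi\ge t^k$.

Now take a product formula of length $M$, and form unit forward differences in all of $\mu_1,\dots,\mu_d$. For fixed $\boldsymbol\sigma$, the values at the grid points form a matrix of rank at most $M$. As $\boldsymbol\sigma\to\mathbf 0$, the entry at $\mathbf z$ tends to
$$\operatorname{vol}\big(\operatorname{ndom}(\mathcal P)\cap[\mathbf z,\mathbf z+\mathbf 1)\big)=\chi(\mathbf z).$$
Matrices of rank at most $M$ form a closed set, so $M\ge t^k$.

Finally, $\ln n\le a\ln t+O(1)$ and $\ln m\le b\ln t+O(1)$. For $d=2ab$ this gives $\sqrt{(d/2)\ln n\ln m}\le ab\ln t+O(1)$. ∎

**Example 2.** Take $d=4$, $a=2$ and $b=1$. The front consists of the points $(i,t+1-i,j,t+1-j)$ for $1\le i,j\le t$. It has $2t+2$ local lower bounds, but it needs at least $t^2$ boxes. So the hypothesis of [21] already fails for $t=3$, a front of nine points.

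Let $e_d$ be the infimum of the exponents $e$ such that $N(\mathcal P)=O((n+m)^e)$ for all fronts in dimension $d$.

**Corollary 2.** *We have $e_d=1$ for $d\le4$. For every $d$, with $k=\lfloor d/2\rfloor$,*
$$\sqrt{d/2}-1<\frac{k}{\lceil\sqrt k\,\rceil}\le e_d\le\sqrt{d/2}.$$
*In particular, $e_d>1$ for $d\ge6$, and $e_d=\sqrt{d/2}$ for $d=2,8,18,32,\dots$*

*Proof.* The first assertion follows from [21], Proposition 1 and Theorem 1. The upper bound is Theorem 2. The lower bound is Theorem 4 with $a=b=\lceil\sqrt k\,\rceil$. For the strict inequality, observe that
$$\frac{k}{\lceil\sqrt k\,\rceil}+1>\sqrt k+\frac1{\sqrt k+1}>\sqrt{k+\tfrac12}.\qquad∎$$

### 5.2 The running time

The fronts of Theorem 4 need many boxes, but their hypervolume is easy to compute from (4). A bound for arbitrary algorithms needs a different construction.

We use ETH in the following form. There is a $\delta>0$ such that satisfiability cannot be decided in time $O(2^{\delta\nu})$ for formulas with $\nu$ variables, at most three literals per clause, and at most three occurrences of each variable. This follows from the usual form by the sparsification lemma [13] and the standard replacement of each variable by a cycle of copies.

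**Theorem 5.** *Assume ETH. There are absolute constants $c>0$ and $d_0$ such that, for every fixed $d\ge d_0$, the hypervolume of an integer front cannot be computed in time $(n+m)^{c\sqrt d}$ times a polynomial in the bit length of the numbers. This holds even if $\mathcal L$ is part of the input. The same is true for computing the EHVI with additive error $1/4$.*

*Proof.* Put $q=\lfloor\sqrt{d/2}\rfloor$, and take a formula of the above kind.

*Step 1: Arranging the formula in a square.* Split the variables into groups $X_1,\dots,X_q$ of size at most $\nu/q+1$. The *signature* of a clause is the set of groups it touches, so there are at most $q^3$ signatures. Distribute the clauses of each signature as evenly as possible among $q$ sets $F_1,\dots,F_q$.

At most $3(\nu/q+1)$ clauses touch $X_i$. So at most $3(\nu/q+1)/q+q^3$ of them lie in any one $F_j$. Let $X_{ij}$ be the set of variables of $X_i$ that occur in $F_j$. Then
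$$|X_{ij}|\le h:=\lceil9\nu/q^2\rceil+3q^3+9.$$

Put $t=2^h$. Consider $q\times q$ arrays with entries in $\{0,\dots,t-1\}$, where the first $|X_{ij}|$ bits of entry $(i,j)$ encode an assignment to $X_{ij}$. Impose the following *tests*:

- in each row, every two entries agree on their common variables;
- in column $j$, each clause of $F_j$ is satisfied.

Call rows and columns *lines*. Each test belongs to one line and reads at most three entries of that line. Let $Z$ be the number of arrays that pass all tests. The formula is satisfiable exactly when $Z>0$.

*Step 2: Making the tests monotone.* Let $\Gamma=\{0,\dots,t-1\}^d$. Assign two coordinates $x_e,y_e$ to each position $e$ of the array, leaving $d-2q^2$ coordinates unused. A point of $\Gamma$ defines the possibly empty intervals
$$I_e=\{z\in\mathbb Z:x_e\le z\le t-1-y_e\}.$$
Lowering the point enlarges these intervals.

For a set $Q$ of positions and a line $\ell$, let $G_{Q,\ell}\subseteq\Gamma$ consist of the points that satisfy all of the following conditions:

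- $|I_e|\ge1$ for each $e\in\ell$, and $|I_e|\ge2$ for each $e\in\ell\cap Q$;
- each test of $\ell$, taken separately, is passed by some choice of values from the intervals of the positions it reads.

The set $G_{Q,\ell}$ is downward closed and depends on only $2q$ coordinates. Each individual condition depends on at most six coordinates.

An alternating sum over $Q$ retains exactly the points whose intervals are all singletons, and these points encode arrays. Combining this with inclusion–exclusion over nonempty sets $J$ of lines gives
$$t^{d-2q^2}Z=\sum_Q(-1)^{|Q|}\Big|\bigcap_\ell G_{Q,\ell}\Big|=\sum_Q\sum_{J\ne\emptyset}(-1)^{|Q|+|J|+1}\Big|\bigcup_{\ell\in J}G_{Q,\ell}\Big|.\tag{5}$$
The number of terms depends only on $d$.

*Step 3: The fronts.* Let $G$ be a nonempty union occurring in (5). Put $\mathbf r=\mathbf 0$ and
$$\mathcal P=\{\mathbf z+\mathbf 1:\mathbf z\text{ is maximal in }G\}.$$
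Then $\mathrm{HV}(\mathcal P)=|G|$. A maximal point of $G$ equals $t-1$ outside the coordinates of one line, so $n\le2q\,t^{2q}$.

A local lower bound is either $t$ times a unit vector or a minimal point of $\Gamma\setminus G$. In the second case, it violates some condition for each of the at most $2q$ lines in $J$. Choose one violated condition per line. Together they depend on at most $12q$ coordinates, and by minimality all other coordinates are zero. Hence $m=O(t^{12q})$.

Membership in $G$ can be tested in time $t^3\nu^{O(1)}$. Enumerating the candidates just described and testing their grid neighbors therefore lists both $\mathcal P$ and $\mathcal L$ in time
$$O\big(t^{12q+3}\nu^{O(1)}\big)=O\big(2^{135\nu/q}\nu^{O(1)}\big).$$

*Step 4: The running time.* Suppose that an algorithm as in the theorem exists. Since $\sqrt d\le3q$, it evaluates each term of (5) in time
$$O\big(t^{36cq^2}\nu^{O(1)}\big)=O\big(2^{324c\nu}\nu^{O(1)}\big).$$
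Take $c=\delta/400$, and take $d_0$ large enough that $q>135/\delta$. Then satisfiability is decided in time $O(2^{\delta\nu})$, a contradiction.

*Step 5: The EHVI.* Set $\mu_i=t$ and $\sigma_i=\sigma=(2t)^{-d}/4$ for all $i$. Then $\mathrm{HVI}(\boldsymbol\mu)=t^d-\mathrm{HV}(\mathcal P)$. Comparing the boxes below $\mathbf Y$ and $\boldsymbol\mu$ gives
$$|\mathrm{HVI}(\mathbf Y)-\mathrm{HVI}(\boldsymbol\mu)|\le\prod_i\big(t+|Y_i-t|\big)-t^d.$$
The expectation of the right side is at most $(t+\sigma)^d-t^d<1/4$. An approximation of the EHVI with error $1/4$ therefore determines the integer $\mathrm{HV}(\mathcal P)$ by rounding. ∎

## 6 Conclusions and Outlook

One box per local lower bound suffices in general position. For arbitrary fronts, the worst-case number of boxes is governed by the geometric mean of $\ln n$ and $\ln m$, with the sharp factor $\sqrt{d/2}$. The resulting algorithm computes the EHVI, the Probability of Improvement and the hypervolume in time $(n+m)^{\sqrt{d/2}+2+o(1)}$. Under ETH, no algorithm for the EHVI or the hypervolume improves this exponent by more than a constant factor.

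These results are asymptotic. The constants in Algorithm 1 grow quickly with $d$, and no practical speed-up is claimed. A simpler cutting rule with a similar guarantee would be worth testing in MOBGO.

Three theoretical questions remain open. The first is whether $e_5=1$, since five is the only dimension in which the existence of nearly linear partitions is undecided. The second is the exact value of $e_d$ when $d\ge6$ and $d/2$ is not a square; Corollary 2 determines it with an error below $1$. The third is whether the logarithm in Theorem 1 can be removed.
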